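\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\hspace{0.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}

\title{The Cost of Nonlinearity in Higher-Order Label Spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear higher-order label spreading diffuses labels over the edges and triangles of an undirected graph, combining the labels on each triangle with a mixing function. One iteration costs about as much as in the linear method. Here, we show that the limit is much harder to compute. With linear mixing and condition number $\kappa$, about $\sqrt\kappa$ passes over the data suffice. For \emph{every} nonlinear order-preserving mixing function, we prove that any message-passing algorithm needs $\Omega(\kappa)$ passes, so the original iteration is optimal up to a logarithmic factor. For the maximum mixing function, we further prove that predicting one label is $\cP$-complete, even on unweighted graphs and when the correct class wins by a constant factor. The second bound does not extend to fixed finite $p$-means, which admit fast parallel algorithms.
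\end{abstract}

\section{Introduction}

Label Spreading (LS) classifies the nodes of a partially labeled graph by letting the known labels diffuse along its edges~\cite{zhou}. Much of its appeal is computational. The limit of the diffusion solves a symmetric linear system, and there are far better ways to solve that system than to run the diffusion. Chebyshev iteration reduces the number of passes over the data from about $\kappa$ to about $\sqrt\kappa$, where $\kappa$ is the condition number~\cite{saad}. Multilevel methods speed it up in practice~\cite{amg}, and parallel solvers need only polylogarithmic time~\cite{csanky,ps}.

Tudisco, Benson and Prokopchik~\cite{tbp} introduced Nonlinear Higher-Order Label Spreading (NHOLS), in which a node also receives, from each triangle containing it, a nonlinear ``mixing function'' of the other two labels. They proved convergence and reported running times close to those of the plain LS iteration, since each step is still one pass over the data. This leaves open whether the speedups available for LS survive the nonlinearity. There is reason to hope so: the graph, the hypergraph and the mixing function are all symmetric, and symmetry is what acceleration uses in the linear case.

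Here, we prove two lower bounds that answer this question. First, no nonlinear mixing function can be accelerated (Theorem~\ref{thm:passes}). An algorithm that makes $o(\kappa)$ passes disagrees with NHOLS on a constant fraction of the nodes, even if it knows the graph in advance, uses unlimited local computation, and shares a large amount of global information. The reason is that nonlinear mixing creates a \emph{drift} on an undirected graph, so that labels travel distance $\Theta(\kappa)$ without fading. A single family of unweighted graphs of maximum degree four works for all nonlinear $p$-means.

Second, for the maximum, which was the most accurate mixing function on the synthetic benchmark of~\cite{tbp}, the obstacle is not limited to algorithms that work in passes. Predicting the label of one node is $\cP$-complete (Theorem~\ref{thm:pcomplete}). Unless $\cP=\NC$, no algorithm can do so in polylogarithmic time with polynomially many processors. To show that this is special to very large exponents, we also give a parallel algorithm for finite $p$-means (Theorem~\ref{thm:finite}). For the five mixing functions used in~\cite{tbp}, the picture is as follows, where tildes hide logarithmic factors.

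\begin{center}
\begin{tabular}{lcc}
\toprule
mixing function & passes & parallel complexity\\
\midrule
arithmetic (classical) & $\widetilde O(\sqrt\kappa)$ & in $\NC$\\
harmonic, geometric, $L^2$ & $\widetilde\Theta(\kappa)$ & in $\NC$\\
maximum & $\widetilde\Theta(\kappa)$ & $\cP$-complete\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

\xhdr{Nonlinear diffusions on hypergraphs}
The closest work is the convergence analysis of NHOLS~\cite{tbp} and of its extension to general hypergraphs~\cite{pbt}. We are not aware of earlier lower bounds for computing these limits. Fast solvers are known for hypergraph Laplacians that are subgradients of convex energies~\cite{ameranis}, including an almost-linear-time solver in the cut-based case~\cite{yoshida}. The NHOLS operator is not of this type.

\xhdr{Limits of acceleration}
Goyal and Grand-Cl\'ement~\cite{ggc} showed that value iteration can be accelerated for reversible Markov chains but not for general Markov decision processes. General contractions obey similar lower bounds~\cite{parkryu}, even given derivatives of higher order~\cite{jangryu}. In these results the adversary designs the operator and builds a one-way chain into it. In our setting the mixing function is prescribed and the adversary only chooses an undirected graph, so the direction has to come from the nonlinearity. This is reminiscent of ratchet effects in physics~\cite{reimann}, and we analyze it with a discrete form of Evans's perturbed test function method~\cite{evans}. Turning long-range influence into a bound on rounds is standard~\cite{linial,scaman}.

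\xhdr{Parallel complexity}
Solving Markov decision processes exactly is $\cP$-complete~\cite{pt}. Hardness with a constant gap follows from the interactive proofs of Goldwasser, Kalai and Rothblum~\cite{gkr}, through the correspondence between space-bounded proofs and games~\cite{condon}. We use this as a black box. Our contribution is to simulate such a directed process with the triangles of an unweighted undirected graph.

\xhdr{Newton-type methods}
The algorithm that we use to show sharpness is a relative of policy iteration, viewed as Newton's method~\cite{pb}, and of its entropy-regularized version~\cite{cen}. Its change of variables is in the spirit of linearly solvable control~\cite{todorov}.

\section{Background on Nonlinear Higher-order Label Spreading}\label{sec:background}

We follow the notation and theorem numbering of the arXiv version of~\cite{tbp}. Let $G$ be a weighted undirected graph on $n$ nodes, with adjacency matrix $A$, degrees $d_i>0$ and normalized adjacency matrix $S=D_G^{-1/2}AD_G^{-1/2}$. Let $H$ be a weighted $3$-uniform hypergraph on the same nodes, with symmetric adjacency tensor $\A$ and degrees $\delta_i=\sum_{jk}\A_{ijk}>0$. In all of our lower bounds, the hyperedges of $H$ are exactly the triangles of $G$.

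A \emph{mixing function} is a map $\sigma:(0,\infty)^2\to(0,\infty)$ that is symmetric, one-homogeneous and order preserving, scaled so that $\sigma(1,1)=2$. Order preservation is the property used in the convergence proof of~\cite{tbp}. The only linear mixing function is $\sigma(x,z)=x+z$. The main examples are the $p$-means
\[
\sigma_p(x,z)=2\big((x^p+z^p)/2\big)^{1/p},\qquad p\in[-\infty,\infty],
\]
where $p=-1,0,1,2,\infty$ give the harmonic, geometric, arithmetic, $L^2$ and maximum functions. Writing $u_i=f_i/\sqrt{\delta_i}$, define
\[
\cS(f)_i=\frac1{\sqrt{\delta_i}}\sum_{jk}\A_{ijk}\,\sigma(u_j,u_k),\qquad
\varphi(f)^2=\frac14\sum_{ijk}\A_{ijk}\,\sigma(u_j,u_k)^2 .
\]
For each class, the smoothed label vector $y$ equals $1$ on the nodes labeled with that class and $\ep\in(0,1)$ elsewhere. With $F=\alpha\cS+\beta S$ and $b=\gamma y$, NHOLS iterates
\begin{equation}\label{eq:nhols}
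f^{(r+1)}=\frac{F(f^{(r)})+b}{\varphi(F(f^{(r)})+b)} .
\end{equation}
Scaling $(\alpha,\beta,\gamma)$ by a common factor does not change~\eqref{eq:nhols}, so we drop the convention $\alpha+\beta+\gamma=1$. The \emph{limit} is a vector $f^*>0$ such that, for some $\lambda^*>0$,
\begin{equation}\label{eq:limit}
\lambda^*f^*=F(f^*)+b,\qquad \varphi(f^*)=1 .
\end{equation}
Each node is assigned the class whose limit is largest there. With two classes, the \emph{margin} of a node is the ratio of its larger to its smaller score, minus one.

We often fix $\lambda>0$ and study the equation $\lambda w=F(w)+b$ without normalization. A vector $v>0$ is a \emph{subsolution} if $\lambda v\le F(v)+b$ and a \emph{supersolution} if $\lambda v\ge F(v)+b$. Subsolutions lie below supersolutions (Lemma~\ref{lem:compare}). All lemmas are in Appendix~\ref{app:lemmas}.

\xhdr{The condition number}
The convergence theorem of~\cite[Theorem~3.3]{tbp} is governed by a constant $C$ with $F(f)\le Cb$. Only its value at the limit matters, so we define
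\[
\kappa=\max_i\frac{\lambda^*f_i^*}{b_i}=1+\max_i\frac{F(f^*)_i}{b_i},
\]
taking the largest value over the classes. By Lemma~\ref{lem:rate}, a limit is unique and attracts every positive starting point. From $y/\varphi(y)$, the iteration reaches entrywise relative error $\tol$ in $O(\kappa\log(\kappa/\tol))$ passes.

For linear mixing one can do much better. Then $F$ is a symmetric nonnegative matrix with $Ff^*\le(1-1/\kappa)\lambda^*f^*$, so the spectrum of $I-F/\lambda^*$ lies in $[1/\kappa,2]$. The entries of $f^*$ are within a factor $\kappa/\ep$ of each other. Hence, given the scalars $\lambda^*$ and $\kappa$, Chebyshev iteration~\cite{saad} reaches the same entrywise error in
\begin{equation}\label{eq:cheb}
O\big(\sqrt\kappa\,\log(n\kappa/(\ep\,\tol))\big)
\end{equation}
passes. Logarithmically many digits of these scalars suffice.

\section{Lower Bounds for Nonlinear Mixing}

We first bound the number of passes for an arbitrary nonlinear mixing function. We then turn to unrestricted parallel algorithms for the $p$-means.

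\subsection{No nonlinear mixing function can be accelerated}

An \emph{algorithm with $T$ passes and $B$ broadcast bits} first computes a string of $B$ bits from the entire input, in any way it likes. Its prediction at node $i$ is then an arbitrary function of $i$, $G$, $H$, the parameters, this string, and the labels within distance $T$ of $i$. The model includes NHOLS, momentum and Krylov methods, Anderson acceleration and $T$-layer graph neural networks, with their norms and inner products stored in the broadcast string.

\begin{theorem}\label{thm:passes}
Fix a nonlinear mixing function $\sigma$, parameters $\alpha,\beta>0$ and $\ep\in(0,1)$. There is $c_0>0$ such that the following holds for all $m\ge1$ and all large $N$ divisible by $4$. There are a weighted graph $G$ with $n=36mN$ nodes, each with at most six neighbors, weights on its triangles, a parameter $\gamma>0$, and $2^m$ two-class labelings such that:
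\begin{enumerate}
\item[(i)] for each labeling the limits exist, $\kappa=\Theta(N)$, and every node has margin at least $c_0$;
\item[(ii)] every algorithm with $T<N/4$ passes and $B\le m/8$ broadcast bits disagrees with NHOLS on at least $n/16$ nodes for one of the labelings.
\end{enumerate}
If $\sigma=\sigma_p$ with $p\ne1$, then $G$ and $H$ can be taken unweighted, with $n=12mN$ and maximum degree four, and independent of $p,\alpha,\beta,\ep$.
\end{theorem}

For example, take $m=N^2$, so that $n=\Theta(\kappa^3)$. At this size and condition number, linear mixing needs $O(\sqrt\kappa\log\kappa)$ passes and $O(\log\kappa)$ broadcast bits by~\eqref{eq:cheb}. Every other mixing function needs $\Omega(\kappa)$ passes, even with $N^2/8$ bits.

\begin{proof}
\emph{Step 1: the rings.}
The \emph{plain ring} has layers $k\in\ZZ_N$, and layer $k$ has six nodes $x_k^i$ and $z_k^{ij}$, where $i,j\in\{0,1\}$. Its edges are those of the triangles $\{x_k^i,z_k^{i0},z_k^{i1}\}$, together with the links $z_k^{ij}x_{k+1}^j$. The endpoints of a link have no common neighbor, so there are no other triangles. All weights are one.

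The \emph{weighted ring} consists of three plain rings, with the three copies of each node joined into a new triangle. The new triangles have weight $\tau$, and their edges have weight $\omega_X$ for $x$-nodes and $\omega_Z$ for $z$-nodes. No further triangles arise. All hypergraph degrees are equal, and the graph degrees are $d_X=4+2\omega_X$ and $d_Z=3+2\omega_Z$. Setting $\tau=\omega_X=\omega_Z=0$ in the formulas below gives the plain ring. Let
\[
a=\frac{\alpha}{1+\tau},\quad c=\frac{\beta}{\sqrt{d_Xd_Z}},\quad
\nu_X=2(\alpha-a)+\beta\Big(1-\frac4{d_X}\Big),\quad
\nu_Z=2(\alpha-a)+\beta\Big(1-\frac2{d_Z}\Big).
\]
Suppose $v$ has value $X_k$ on the $x$-nodes and $Z_k$ on the $z$-nodes of layer $k$. Then $F(v)$ has the same form, with
\begin{equation}\label{eq:ring}
F(v)_k=\bar F(X_k,Z_k)+\begin{pmatrix}2c\,(Z_{k-1}-Z_k)\\ c\,(X_{k+1}-X_k)\end{pmatrix},\qquad
\bar F(X,Z)=\begin{pmatrix}\nu_XX+(2a+4c)Z\\ \nu_ZZ+2cX+a\,\sigma(X,Z)\end{pmatrix}.
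\end{equation}

\emph{Step 2: an eigenvector at which $\sigma$ is not linear.}
Let $s(t)=\sigma(t,1)$. We choose the weights so that, for some $t>0$ and $\lambda_0>0$,
\begin{equation}\label{eq:good}
h=(t,1)^\top\ \text{ satisfies }\ \bar F(h)=\lambda_0h,\qquad s'(t)\text{ exists},\qquad s'(t)\neq1 .
\end{equation}
With $\rho=\sqrt{d_X/d_Z}$, the vector $h$ is an eigenvector exactly when
\begin{equation}\label{eq:eig}
a\Big(\frac2t-s(t)\Big)+\beta\Big[\frac4{d_X}\Big(\frac\rho t-1\Big)+\frac2{d_Z}\Big(1-\frac t\rho\Big)\Big]=0 .
\end{equation}
The expression in square brackets has the sign of $\rho-t$.

For $\sigma=\sigma_p$ we use the plain ring, where $\rho=2/\sqrt3$. The left side of~\eqref{eq:eig} is positive at $t=1$, and it is negative at $t=\rho$ because $s(\rho)\ge2$. So it has a root $t\in(1,\rho)$. For finite $p\ne1$ we have $s(t)<2t$, and thus $s'(t)=(2t/s(t))^{p-1}\ne1$. For $p=\pm\infty$ we have $s'(t)\in\{0,2\}$.

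For general $\sigma$, the function $s$ is nondecreasing and $s(t)/t$ is nonincreasing, so $s$ is locally Lipschitz. If $s'=1$ almost everywhere, then $s(t)=t+1$ and $\sigma$ is linear. Hence we can fix $t$ with $s'(t)\ne1$. Fix $d_Z>\max(3,16/t^2)$ and let $\rho$ range over $[t/2,2t]$, so that $d_X=\rho^2d_Z>4$. For large $\tau$ the coefficient $a$ is small, and the left side of~\eqref{eq:eig} has opposite signs at the two ends of this range. Some $\rho$ therefore gives~\eqref{eq:good}.

\emph{Step 3: the drift.}
Since $\sigma(X,Z)=Zs(X/Z)$, the map $\bar F$ is differentiable at $h$. Its Jacobian $J$ satisfies $Jh=\lambda_0h$ by homogeneity, and has positive off-diagonal entries $J_{12}=2a+4c$ and $J_{21}=as'(t)+2c$. Direct multiplication shows that $\ell=(tJ_{21},J_{12})^\top$ is a left eigenvector for $\lambda_0$. The matrix $\lambda_0I-J$ has rank one, so its range is $\ell^\perp$. Put $e=(-2c,ct)^\top$ and
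\begin{equation}\label{eq:drift}
\mu=\frac{\ell^\top\one}{\ell^\top h}>0,\qquad
\theta=\frac{\ell^\top e}{\ell^\top h}=\frac{2act\,(1-s'(t))}{\ell^\top h}\neq0 .
\end{equation}

Set $\lambda=\lambda_0+1/N$. Let $g$ be a fixed smooth positive function on $\RR/\ZZ$, which we identify with the vector equal to $g(k/N)$ on layer $k$. We claim that for large $N$ the equation $\lambda w=F(w)+g$ has a solution $w[g]$, and that uniformly in $k$,
\begin{equation}\label{eq:homog}
w[g]_k=(1+o(1))\,N\psi(k/N)\,h,\qquad \psi(\xi)=\mu\int_0^\infty \exp(-r)\,g(\xi+\theta r)\,dr .
\end{equation}
Integration by parts gives $\psi-\theta\psi'=\mu g$. Thus $g\one-\psi h+\psi'e$ is orthogonal to $\ell$ at every point, and there is a smooth $\chi:\RR/\ZZ\to\RR^2$ with
\[
(\lambda_0I-J)\chi=g\one-\psi h+\psi'e .
\]
Let $v_k=N\psi(k/N)h+\chi(k/N)$, which is positive for large $N$. As $\psi$ is bounded away from zero, homogeneity and differentiability at $h$ give $\bar F(v_k)=\lambda_0N\psi h+J\chi+o(1)$, with all functions evaluated at $k/N$. The difference term in~\eqref{eq:ring} equals $\psi'e+o(1)$. Therefore, uniformly in $k$,
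\[
\lambda v_k-F(v)_k=\psi h+(\lambda_0I-J)\chi-\psi'e+o(1)=g\one+o(1).
\]
So suitable multiples $(1-o(1))v$ and $(1+o(1))v$ are a subsolution and a supersolution, and Lemma~\ref{lem:compare} gives~\eqref{eq:homog}.

\emph{Step 4: the labelings.}
On one ring, let $y^1$ equal $1$ on the layers $0\le k\le N/4$ and $\ep$ elsewhere. Let $w^1$ solve $\lambda w=F(w)+y^1$, which is possible because $w[1]$ is a supersolution, and let $w^0=w[\ep]$. Fix a smooth $g$ with $\ep\le g\le1$ that equals $\ep$ outside $[0,1/4]$ but not everywhere. Since $\theta\ne0$, the integral in~\eqref{eq:homog} sweeps the whole circle, so $\min\psi=(1+2c_0)\mu\ep$ for some $c_0>0$. For the constant function $\ep$, the same integral gives $\mu\ep$. Hence, for large $N$ and at \emph{every} node,
\begin{equation}\label{eq:gap}
(1+c_0)\,w^0\le w[g]\le w^1\le w[1].
\end{equation}
All entries of $w^0$ and $w^1$ are $\Theta(N)$.

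Let $G$ consist of $m$ disjoint pairs of rings. In each pair, label the layers $0\le k\le N/4$ of one ring with class~1 and those of the other ring with class~2. This can be done in $2^m$ ways. For every labeling and either class, the solution $w$ of $\lambda w=F(w)+y$ consists of $m$ copies of $w^1$ and $m$ copies of $w^0$. So $\gamma=1/\varphi(w)$ depends on neither the labeling nor the class, and $f^*=\gamma w$ satisfies~\eqref{eq:limit}. We get $\kappa=\max_i\lambda w_i/y_i=\Theta(N)$. By~\eqref{eq:gap}, every node takes the class of its own ring with margin at least $c_0$. This proves~(i).

\emph{Step 5: counting.}
Call a node \emph{far} if its layer satisfies $N/2\le k\le3N/4$. At least $n/4$ nodes are far, and none has a labeled node within distance $T$. Once the broadcast string is fixed, the predictions at far nodes are therefore fixed. Now choose the labeling uniformly at random. The fractions of wrong predictions among the far nodes of the $m$ pairs are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, their average is at most $1/4$ with probability at most $\exp(-m/8)$. Since $2^B\exp(-m/8)<1$, there is a labeling on which every string gives at least $n/16$ errors.
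\end{proof}

The counting argument also applies to randomized algorithms, which fail on a random labeling with probability $1-\exp(-\Omega(m))$. The labelings differ by graph automorphisms, so invariant quantities such as $\varphi(f^{(r)})$ could be supplied exactly and for free. Also, $\gamma\varphi(y)=\Theta(1/\kappa)$ on these instances. That is, $1/\kappa$ is of the order of the weight that~\eqref{eq:nhols} puts on the normalized label vector $y/\varphi(y)$.

\xhdr{Relation to the gradient flow interpretation}
The drift~\eqref{eq:drift} comes from an asymmetry in the Jacobian of $\cS$. For differentiable $\sigma$, on an isolated triangle with values $(t,1,1)$, the first node responds to the second with derivative $1$, while the second responds to the first with derivative $s'(t)$. Thus $\cS$ is not a gradient when $\sigma$ is nonlinear, contrary to~\cite[Lemma~A.3]{tbp}. The proof of that lemma applies Euler's identity to the Jacobian at a point where its transpose is needed. We do not use the variational statement~\cite[Theorem~3.2]{tbp} that rests on it.

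\subsection{The maximum mixing function is inherently sequential}

Theorem~\ref{thm:passes} does not cover algorithms that take shortcuts through the graph, as multilevel solvers do. To address those, fix rationals $\alpha>0$, $\beta\ge0$ and $\ep\in(0,1)$, and consider the following problem.

\begin{quote}
$\textsc{Label}(p)$. The input is an unweighted graph $G$ on $n$ nodes, each lying in a triangle, a partial labeling with two classes, a node $i$, and a rational $\gamma>0$ with numerator and denominator at most $n$. Let $H$ consist of the triangles of $G$ and let $\sigma=\sigma_p$. It is promised that both limits exist, that $\kappa\le n$, and that $i$ has margin at least $(1-\ep)/13$. Decide whether NHOLS assigns class~1 to $i$.
\end{quote}

\begin{theorem}\label{thm:pcomplete}
$\textsc{Label}(\infty)$ is $\cP$-complete under log-space reductions. Moreover, for every fixed $c>0$, there is a reduction that is correct simultaneously for all $p\in[n^c,\infty]$.
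\end{theorem}

We use the following theorem of Goldwasser, Kalai and Rothblum~\cite{gkr}: \emph{every language in $\cP$ has a public-coin interactive proof, with completeness at least $2/3$ and soundness error at most $1/3$, whose verifier runs in logarithmic space and polynomial time.} As usual, the verifier reads its coins and the prover's bits once, in order.

The difficulty in the reduction is that a triangle sends information to all three of its nodes, so the output of a gate would contaminate its inputs. We let every wire leak slightly toward a node with the lowest score. A wire then sits just below the value that it copies, and the maximum ignores it in the backward direction.

\begin{proof}
For membership in $\cP$, Lemma~\ref{lem:rate} shows that $O(n\log n)$ iterations suffice. An iteration at most doubles the largest error in the logarithms of the entries, so polynomially many digits are enough. We now prove hardness.

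\emph{Step 1: a circuit.}
Given a language in $\cP$ and an input, consider the configurations of the verifier, equipped with a clock. They form an acyclic circuit that can be built in logarithmic space. A coin toss is a gate that averages its two children, and reading a bit from the prover is a gate that takes their maximum. A deterministic move is a gate with two equal children. Accepting configurations are merged into a terminal $t_1$ and rejecting ones into a terminal $t_0$. When $t_1=1$ and $t_0=0$, the output is the best acceptance probability.

Add a terminal $t_2$ and a new root $\mathrm{avg}(\text{output},\mathrm{avg}(t_2,t_0))$. For $\ell\in\{1,2\}$, let $\mathrm{val}_\ell$ be the value of the root when $t_\ell=1$ and the other terminals are $0$. Then
\begin{equation}\label{eq:vals}
\mathrm{val}_2=\tfrac14,\qquad \mathrm{val}_1\ge\tfrac13\ \text{ on yes-inputs},\qquad \mathrm{val}_1\le\tfrac16\ \text{ on no-inputs}.
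\end{equation}
Let $N$ be the number of gates, which we may assume is large, and let $W=N^2$. Implicit constants below depend only on $\alpha,\beta,\ep$.

\emph{Step 2: the graph.}
Give each gate two \emph{wires}, one leading to each child. Terminals, gates and wires are called \emph{cells}. We create the following triples of cells, called \emph{blocks}:
\begin{itemize}
\item for a maximum gate $g$ with wires $e,e'$, the block $(g,e,e')$;
\item for an averaging gate $g$ with wires $e,e'$, the blocks $(g,e,e)$ and $(g,e',e')$;
\item for a wire $e$ leading to the child $h$, $W^2$ copies of $(e,h,h)$ and $W$ copies of $(e,t_0,t_0)$.
\end{itemize}
Let $\Delta$ be three times the number of these blocks, and let $Q=W^2\Delta$. Let $\delta_a$ count the occurrences of the cell $a$ in blocks, where a block $(a,a,a)$ counts as six. For each terminal $t$, add copies of $(t,t,t)$ until $Q^4\le\delta_t<Q^4+6$. All other cells have $1\le\delta_a\le\Delta$.

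Choose a prime $q\ge Q^{\max(9,1/c)}$ of polynomial size. Lemma~\ref{lem:lift}, with $R=Q^8$, gives an unweighted graph in which every cell has $q^6$ nodes and the triangles are those prescribed by the blocks. A node of cell $a$ lies in $\delta_a$ triangles. Scaling all hyperedge weights changes neither $\cS$ nor $\varphi$, so we compute with weight $1/2$, which makes $\delta_a$ the hypergraph degree. Label the nodes of $t_1$ with class~1 and those of $t_2$ with class~2, let $i$ be a node of the root, and set $\gamma=2\alpha(Qq)^{-3}$. Note that $p\ge n^c\ge Q$.

\emph{Step 3: the equation for the limit.}
Fix a class $\ell$. Since $p\ge2$, we have $\varphi(f)\ge\|f\|_2$. The map $f\mapsto F(f)+\varphi(f)b$ is continuous and one-homogeneous on the nonnegative orthant, and positive away from the origin. By Brouwer's theorem it has a positive eigenvector, so the limit $f^*$ exists. By uniqueness and the symmetry in Lemma~\ref{lem:lift}, it is constant on cells. Hence $f^*_a\le q^{-3}$. Lemma~\ref{lem:lift} also gives $Sf^*=f^*+O(Q^{-4}q^{-3})$, so
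\[
\beta Sf^*+\gamma y=\beta f^*+\gamma y',\qquad y'=y+O(1/Q).
\]
Write $\lambda^*=2\alpha(1+\eta)+\beta$ and $U_a=Q^2q^3f_a^*/\sqrt{\delta_a}$, so that $U_t\le1$ on terminals. Then~\eqref{eq:limit} becomes
\begin{equation}\label{eq:U}
\eta\,\delta_aU_a+(L_pU)_a=\frac{y'_a\sqrt{\delta_a}}{Q},\qquad
(L_pU)_a=\sum\Big(U_a-\tfrac12\sigma_p(U_{a'},U_{a''})\Big).
\end{equation}
The sum runs over the $\delta_a$ triangles at a node of $a$, and $a',a''$ are the cells of the other two nodes. We write $L=L_\infty$.

At a cell minimizing $U$ we have $L_pU\le0$, so $\eta>0$. On nonterminal cells, it follows that $LU\le L_pU\le2\sqrt\Delta/Q\le W^{-2}$. Lemma~\ref{lem:maxprinciple} now gives $U\le2$ everywhere.

Triangles inside a terminal contribute nothing to $L_pU$. So $|(L_pU)_t|\le2\Delta$, and~\eqref{eq:U} gives $\eta Q^3U_t=y_t+O(W^{-2})$. The normalization reads
\[
1=\varphi(f^*)^2=Q^{-4}\sum_a\sum\tfrac14\sigma_p(U_{a'},U_{a''})^2=\sum_tU_t^2+O(\Delta Q^{-4}).
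\]
With $\Lambda=\sqrt{1+2\ep^2}$, which is the same for both classes, we conclude that
\begin{equation}\label{eq:terminals}
\eta Q^3=\Lambda+O(W^{-2}),\qquad U_t=y_t/\Lambda+O(W^{-2}).
\end{equation}
Since $\frac12\sigma_p$ lies between $2^{-1/p}\max$ and $\max$, we have $L_pU=LU+O(\Delta/p)=LU+O(W^{-2})$. Returning to~\eqref{eq:U},
\begin{equation}\label{eq:harmonic}
(LU)_a=O(W^{-2})\qquad\text{for every gate or wire }a .
\end{equation}
Let $U_0=U_{t_0}$. By~\eqref{eq:terminals}, \eqref{eq:harmonic} and Lemma~\ref{lem:maxprinciple},
\begin{equation}\label{eq:floor}
U_a\ge U_0-O(1/W)\qquad\text{for every cell }a .
\end{equation}

\emph{Step 4: the limit evaluates the circuit.}
Let $e$ be a wire leading to $h$. The block containing its gate contributes at most two bounded terms to $(LU)_e$, so~\eqref{eq:harmonic} gives $W^2(U_e-U_h)+W(U_e-U_0)=O(1)$. Equivalently,
\[
(W^2+W)(U_e-U_h)=-W(U_h-U_0)+O(1).
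\]
Hence there is a constant $C_0$ such that
\begin{equation}\label{eq:wire}
U_e=U_h+O(1/W),\qquad\text{and}\qquad U_e\le U_h\ \text{ if }\ U_h\ge U_0+C_0/W .
\end{equation}
Now let $g$ be a gate, and let $V_g$ be the maximum or the average of $U$ on its two wires, according to its type. With $k=1$ or $k=2$ respectively, \eqref{eq:harmonic} reads
\[
k\,(U_g-V_g)=2W^2\sum_{e\text{ leading to }g}\max(U_e-U_g,0)+O(W^{-2}).
\]
In particular $U_g\ge V_g-O(W^{-2})$. If $U_g\ge U_0+C_0/W$, the sum vanishes by~\eqref{eq:wire}. Otherwise $U_g<U_0+C_0/W\le V_g+O(1/W)$ by~\eqref{eq:floor}. In both cases $U_g=V_g+O(1/W)$.

So each gate performs its operation on its children up to an error $O(1/W)$. Both operations are nonexpansive in the maximum norm and commute with increasing affine maps. Induction from~\eqref{eq:terminals} gives
\[
U_{\mathrm{root}}=\frac{\ep+(1-\ep)\,\mathrm{val}_\ell}{\Lambda}+O(1/N).
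\]
The factor relating $f_i^*$ to $U_{\mathrm{root}}$ does not depend on the class. By~\eqref{eq:vals}, node $i$ receives class~1 exactly on yes-inputs, with margin at least $(1-\ep)/12-O(1/N)$. Finally, $\kappa\le\lambda^*q^{-3}/(\gamma\ep)=O(Q^3)$, and the numerator and denominator of $\gamma$ are $O(Q^3q^3)$. All three are less than $n$ for large $N$, so the instance is valid and the promise holds.
\end{proof}

\subsection{Sharpness and finite exponents}

It is suggested in~\cite{tbp} that the maximum be smoothed by a large finite $p$. Theorem~\ref{thm:pcomplete} shows that polynomially large $p$ is still hard. The next result shows that polylogarithmic $p$ is not. It also shows that Theorem~\ref{thm:passes} cannot be extended to all parallel algorithms.

\begin{theorem}\label{thm:finite}
Let $\sigma=\sigma_p$ with $p$ finite, and let $K=\max(1,|p|)$. Suppose that the limit exists and that an upper bound $\kappa\ge2$ on its condition number is given. Then $f^*$ can be computed to entrywise relative error $\tol\in(0,1/2)$ in $O(K\log^2(\kappa/\tol))$ steps, each consisting of one pass and one diagonally dominant linear system. Moreover, $\textsc{Label}(p)$ is in $\NC$ for fixed rational $p$, and for integer $p$ given with the input and bounded in absolute value by a fixed power of $\log n$.
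\end{theorem}

\begin{proof}
Let $\xi=\tol/(8\kappa)$. A \emph{run} at $\lambda$ starts from the subsolution $b/\lambda$ and applies the update of Lemma~\ref{lem:step} a total of $k=\lceil K\log_2\kappa+\log_2\ln(2/\xi)\rceil$ times. Since $(1-\kappa^{-K})^{2^k}\le\xi/2$, its output is a subsolution $v$ such that
\begin{equation}\label{eq:run}
w\le(1+\xi)\,v\qquad\text{for every subsolution }w\le\kappa b/\lambda .
\end{equation}
If $\lambda\ge\lambda^*$, then $f^*$ is a supersolution, so $v\le f^*$ and $\varphi(v)\le1$. If $\lambda<\lambda^*/(1+\xi)$, then $w=(\lambda^*/\lambda)f^*$ is a subsolution covered by~\eqref{eq:run}, so $\varphi(v)>1$. We know that $\varphi(b)\le\lambda^*\le\kappa\varphi(b)$. Bisection with $O(\log(\kappa/\xi))$ runs therefore finds $\lambda\in[\lambda^*,(1+3\xi)\lambda^*]$. For this $\lambda$, the vector $w=f^*/(1+3\kappa\xi)$ satisfies
\[
\lambda w\le\frac{\lambda^*f^*+3\xi\kappa b}{1+3\kappa\xi}=F(w)+b\le\kappa b .
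\]
By~\eqref{eq:run}, a final run returns $v$ with $v\le f^*\le(1+\xi)(1+3\kappa\xi)v\le(1+\tol)v$.

For $\textsc{Label}(p)$, take $\kappa=n$ and a small constant $\tol$. Rational linear systems can be solved in $\NC$~\cite{csanky}, so it remains to control rounding. If $\lambda\ge\lambda^*$, every subsolution satisfies $\lambda v\le\kappa b$. A run may therefore stop and report $\lambda<\lambda^*$ when it detects a violation, and we may assume that each update $v^+$ satisfies $\lambda v^+\le2\kappa b$. Then, for $0<\xi'<1$,
\[
F((1-\xi')v^+)+b\ge(1-\xi')\lambda v^++\xi'b\ge\Big(1-\xi'+\frac{\xi'}{2\kappa}\Big)\lambda v^+ .
\]
So every vector between $(1-\xi')v^+$ and $(1-\xi'+\xi'/(2\kappa))v^+$ is a subsolution. We round $v^+$ into this range, with $\xi'$ a small constant multiple of $\xi/K$.

In the notation of Lemma~\ref{lem:step}, an exact update gives $M^+-1\le(M-1)/2$, so a rounded one gives $M^+-1\le\frac23(M-1)+\xi/6$. Thus $O(K\log n)$ updates still yield~\eqref{eq:run}. The entries of $v$, $g$ and $\pi$ stay between $n^{-O(1)}$ and $n^{O(1)}$, the inverse of the system matrix has $\infty$-norm at most $1/\min_i\pi_i$, and $\zeta_i\ge\pi_i/r_i\ge n^{-O(K)}$. Hence $O(K\log n)$ digits suffice. In the bisection we approximate $\varphi(v)$ from below to relative error $\xi$, which only changes constants.
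\end{proof}

\section{Discussion}

We have shown that the similar cost of one iteration hides a real difference between linear and nonlinear label spreading. The linear mixing function is the only one that admits a square-root speedup in the number of passes. For all others, the iteration of Tudisco, Benson and Prokopchik is already optimal up to a logarithmic factor. Linear solvers get around this for finite $p$-means, but no fast parallel method does so for the maximum unless $\cP=\NC$.

Our bounds are worst-case and asymptotic, so they are consistent with the short running times observed in~\cite{tbp}. Several questions remain. Theorem~\ref{thm:passes} assumes $\beta>0$, as in all the experiments of~\cite{tbp}, because the drift uses the mismatch between the graph and hypergraph degree normalizations. We have not determined the number of passes for the purely second-order method. We also leave open the parallel complexity for $p$ between polylogarithmic and polynomial, and whether the maximum admits a nearly linear sequential algorithm.

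\appendix
\section{Lemmas used in the proofs}\label{app:lemmas}

The maps $F$ and $\varphi$ are order preserving and one-homogeneous, and hence continuous on positive vectors. Products, quotients and powers of vectors are entrywise. The first lemma is standard.

\begin{lemma}\label{lem:compare}
Let $\lambda>0$ and $b>0$. Every subsolution of $\lambda w=F(w)+b$ lies below every supersolution. If a supersolution exists, then the equation has a unique positive solution.
\end{lemma}
\begin{proof}
Let $v$ be a subsolution and $w$ a supersolution. If $M=\max_jv_j/w_j>1$ is attained at $i$, then $\lambda v_i\le MF(w)_i+b_i<M\lambda w_i=\lambda v_i$, a contradiction. For existence, iterate $v\mapsto(F(v)+b)/\lambda$ from $b/\lambda$. The iterates increase and stay below $w$, so they converge to a solution.
\end{proof}

The second lemma is the argument of~\cite[Theorem~3.3]{tbp}, applied with one point equal to $f^*$ and with the constants retained.

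\begin{lemma}\label{lem:rate}
Let $f^*$ satisfy~\eqref{eq:limit}, and let $f>0$ with $\varphi(f)=1$. Put $M=\max_if_i/f^*_i$, $m=\min_if_i/f_i^*$ and $E(f)=M/m-1$. Then $|f_i/f_i^*-1|\le E(f)$ for all $i$, and the next iterate $f^+$ satisfies $E(f^+)\le(1-1/\kappa)E(f)$. Moreover, $E(y/\varphi(y))\le\kappa-1$.
\end{lemma}
\begin{proof}
Applying $\varphi$ to $mf^*\le f\le Mf^*$ gives $m\le1\le M$, and hence the first claim. Let $a=1-1/\kappa$, so that $F(f^*)\le a\lambda^*f^*$. Then
\[
1-a(1-m)\le\frac{F(f)_i+b_i}{\lambda^*f_i^*}\le1+a(M-1).
\]
The left side is at least $m$, so $E(f^+)\le a(M-m)/m$. The last claim follows from $b\le\lambda^*f^*\le\kappa b$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let a list of $R'$ blocks on a set of cells be given, let $R\ge1$, and let $q>\max(3,2R'+R)$ be prime. There is a simple graph, constructible in space logarithmic in its size, whose nodes are the pairs $(a,x)$ with $a$ a cell and $x\in\FF_q^6$, such that:
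\begin{enumerate}
\item[(i)] translations of $\FF_q^6$ are automorphisms;
\item[(ii)] a node of cell $a$ lies in one triangle for each occurrence of $a$ in a block, with its other two nodes in the other two cells of that block, except that a block $(a,a,a)$ gives six triangles; there are no other triangles;
\item[(iii)] if each node lies in at most $D$ triangles and $f$ is constant on cells, then $\|Sf-f\|_\infty=O(D/R)\|f\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $2R'+R$ distinct vectors of the form $(1,j,\dots,j^5)\in\FF_q^6$. Any six of them are linearly independent. Assign two vectors $s,s'$ to each block $(a,a',a'')$, and for every $x$ put a triangle on $(a,x)$, $(a',x+s)$, $(a'',x+s+s')$. For each of the remaining $R$ vectors $s$, join $(a,x)$ to $(a,x+s)$ for all $a$ and $x$. Property~(i) is clear.

The displacement of an oriented edge is $\pm s$, $\pm s'$ or $\pm(s+s')$ for a block, or $\pm s$ for a remaining vector. These are nonzero and distinct, so the graph is simple. The three displacements around a triangle sum to zero and involve at most six of the vectors. By independence, and since $q>3$, they all belong to one block, and up to reversing the triangle they are $s$, $s'$ and $-(s+s')$. These lead from $a$ to $a'$, from $a'$ to $a''$, and from $a''$ to $a$. In this cyclic order they form one of the intended triangles. The other cyclic order is possible exactly when $a=a'=a''$, where it doubles the number of triangles. This proves~(ii).

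Every node has $2R$ neighbors in its own cell through the remaining vectors, and at most $2D$ further neighbors. This gives~(iii).
\end{proof}

\begin{lemma}\label{lem:maxprinciple}
Let $L$ be the operator in the proof of Theorem~\ref{thm:pcomplete}, with $W\ge2$, and let $\xi\ge0$. If $LU\le\xi$ on all nonterminal cells, then $\max U\le\max_tU_t+3W\xi$. If $LU\ge-\xi$ on all nonterminal cells, then $\min U\ge\min_tU_t-3W\xi$.
\end{lemma}
\begin{proof}
Suppose that $M=\max U$ is attained at a nonterminal cell $a$. All terms of $(LU)_a$ are nonnegative, so each is at most $\xi$. If $a$ is a gate, it follows that one of its wires $e$ has $U_e\ge M-\xi$. If $a$ is a wire, take $e=a$. Every term of $(LU)_e$ is then at least $-\xi$. There are $W$ terms $U_e-U_{t_0}$ and at most $W^2+2$ others, so $W(U_e-U_{t_0})\le(W^2+3)\xi$. Hence $M\le U_{t_0}+3W\xi$.

If $m=\min U$ is attained at a nonterminal cell, all terms there lie in $[-\xi,0]$, and we find a wire $e$ with $U_e\le m+\xi$. Every term of $(LU)_e$ is at most $\xi$, so $W(U_e-U_{t_0})\ge-(W^2+3)\xi$ and $m\ge U_{t_0}-3W\xi$.
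\end{proof}

\begin{lemma}\label{lem:step}
Let $\sigma=\sigma_p$ with $p$ finite, let $K=\max(1,|p|)$, and let $v$ be a subsolution for $\lambda$. Define
\[
g=F(v)+b,\qquad P_{ij}=\frac{v_j\,\partial_jF_i(v)}{g_i},\qquad \pi=\frac bg,\qquad r=\Big(\frac g{\lambda v}\Big)^K .
\]
Let $\zeta$ solve $(\mathrm{Diag}(r)-P)\zeta=\pi$ and set $v^+=v\zeta^{-1/K}$. Then $v^+\ge v$ is a subsolution. For any subsolution $w$, let $M=\max(1,\max_i(w_i/v_i)^K)$, and define $M^+$ likewise from $v^+$. Then
\[
M^+\le\frac{M^2}{2M-1},\qquad\text{that is,}\qquad 1-\frac1{M^+}\le\Big(1-\frac1M\Big)^2 .
\]
\end{lemma}
\begin{proof}
We have $P\ge0$, $\pi>0$ and $r\ge\one$, and Euler's identity gives $P\one+\pi=\one$. So $\mathrm{Diag}(r)-P$ is strictly diagonally dominant with nonnegative inverse, and $0<\zeta\le\one$. We first show that for all $z>0$,
\begin{equation}\label{eq:sandwich}
(Pz^{-K}+\pi)^{-1/K}\le\frac{F(vz)+b}{g}\le(Pz^K+\pi)^{1/K}.
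\end{equation}
The entry $g_i$ is the sum of the constant $b_i$, edge terms and triangle terms. Replacing $v$ by $vz$ multiplies these by $1$, by some $z_j$, and by a weighted $p$-mean of some $z_j,z_k$, respectively. The middle of~\eqref{eq:sandwich} is a weighted arithmetic mean of these factors. By the power mean inequality, it does not decrease if both exponents $p$ and $1$ are replaced by $K$, and does not increase if both are replaced by $-K$. In either case the nested mean collapses to a single weighted mean. Differentiating at $z=\one$ identifies its weights as $P_{ij}$ and $\pi_i$, which proves~\eqref{eq:sandwich}.

Since $P\zeta+\pi=r\zeta$, the lower bound in~\eqref{eq:sandwich} gives $F(v^+)+b\ge g(r\zeta)^{-1/K}=\lambda v^+$. So $v^+$ is a subsolution. For $Z=(w/v)^K$, the upper bound gives $Z\le r(PZ+\pi)$.

Let $\Psi(x)=2M-(2M-1)x$, so that $\Psi\ge\Psi(1)=1$ on $(0,1]$. Put $x_0=M/(2M-1)$. Then $\Psi(x_0)=M$, and $x\Psi(x)$ attains its maximum $M^2/(2M-1)$ at $x_0$ and decreases afterwards. We claim that $Z\le\Psi(\zeta)$. Otherwise, let $\Gamma=\max_jZ_j/\Psi(\zeta_j)>1$ be attained at $i$. Then $\Psi(\zeta_i)<Z_i\le M$, so $r_i\zeta_i\ge\zeta_i>x_0$. As $\Psi$ is affine,
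\[
Z_i\le r_i\big(\Gamma P\Psi(\zeta)+\pi\big)_i<\Gamma r_i\big(P\Psi(\zeta)+\pi\Psi(1)\big)_i=\Gamma r_i\Psi(r_i\zeta_i)\le\Gamma\Psi(\zeta_i)=Z_i ,
\]
a contradiction. Therefore $(w/v^+)^K=\zeta Z\le\zeta\Psi(\zeta)\le M^2/(2M-1)$.
\end{proof}

\end{document}
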